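# Concordance-assisted inference for the prescriptive index under a monotone link of unknown regularity

Claude

*Autonomous unpublished manuscript*

**Summary.** Concordance-assisted learning estimates the index that ranks patients by treatment benefit. Under smoothness conditions its estimator is asymptotically normal with error of order $n^{-1/2}$. We study the monotonic index model, with known propensity score and fixed dimension, without assuming that the link is smooth or even continuous. We assume eight conditional moments and bounded covariates, one of which has a bounded conditional density that is bounded away from zero on a long interval. A fixed share of the rise of the link must occur in a chosen range. Reweighting the pairs in the concordance function then gives an error of order $r_n$, an explicit functional of the link that can be as small as $n^{-1}$. Our main results concern inference at this rate. If the density is uniformly continuous, the noise is non-degenerate and $r_n\to0$, a Studentized estimator is asymptotically standard normal. Its standard error is of order $r_n$ under a Lindeberg-type condition, which the Cantor function satisfies, and is otherwise larger by at most an arbitrarily slowly diverging factor. Given a bound on the noise variance, we also construct a confidence region that is valid in finite samples for every monotone link and that has diameter of order $r_n$ under our conditions. A local minimax bound, for normal errors and links that are Lipschitz outside a central window, shows that $r_n$ is optimal up to a constant.

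*Keywords*: Adaptive confidence region; Asymptotic normality; Concordance; Isotonic regression; Optimal treatment regime; Rank estimation

## 1. Introduction

Patients differ in how much they gain from a treatment. A convenient summary of these differences is a linear score that orders patients by expected gain. Fan *et al.* (2017) called this score the prescriptive index and introduced concordance-assisted learning (CAL) to estimate it. Their estimator maximizes a $U$-statistic of the type studied by Han (1987), Sherman (1993) and Cavanagh and Sherman (1998). Their theorem 1 states that, with known propensity score, it is consistent and asymptotically normal with error of order $n^{-1/2}$. The leading case is the monotonic index model, in which the expected gain is an unknown increasing function $Q$, the link, of the index.

Later work has treated many covariates (Liang *et al.*, 2018; Fan *et al.*, 2020) and unlabelled subjects (Peng *et al.*, 2026). For smooth links the asymptotic variance can be reduced by weighting a rank criterion (Subbotin, 2008) or by working from the efficient score (Balabdaoui *et al.*, 2019b; Liang and Yu, 2022). Balabdaoui *et al.* (2019a) gave an error bound of order $n^{-1/3}$ for monotone least squares. None of these rates is faster than $n^{-1/2}$. If the regression is known to have a single jump along a hyperplane, an error of order $n^{-1}$ is attainable, with a non-normal limit (Lee *et al.*, 2021), and smoothing restores normality at a slower rate (Seo and Linton, 2007).

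Theorem 1 of Fan *et al.* (2017) has three limitations when nothing is known about $Q$ except monotonicity. It needs a projected criterion with a Lipschitz second derivative. Its rate does not improve when benefit changes abruptly, although such changes carry much information about the index. It also concerns a fixed distribution, so it gives no guarantee when the heterogeneity is weak.

We address these points within the monotonic index model, under the conditions of Section 2.3.

(a) An iteratively reweighted CAL estimator attains a rate $r_n$ that is determined by the link (theorem 1). For a fixed link, $r_n=o(n^{-1/2})$ unless $Q$ is absolutely continuous with square integrable derivative on the chosen window.

(b) One further step gives an estimator with a standard normal limit after Studentization (theorem 2). This holds along arbitrary sequences of links with $r_n\to0$, and costs at most an arbitrarily slowly diverging factor in the rate. For the Cantor function, for example, Wald intervals are valid and have length of order about $n^{-0.58}$.

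(c) The original estimator is asymptotically normal without any smoothness of the link, but its error stays of exact order $n^{-1/2}$ (theorem 3).

(d) Given a variance bound, a single confidence region has finite sample coverage for all monotone links and diameter $O_p(r_n)$ (theorem 4).

(e) For normal errors and links that are Lipschitz outside the window, no estimator or confidence region improves on $r_n$ in a local minimax sense (theorem 5). There is no logarithmic gap between the bounds.

Several ingredients come from earlier work. The local scale from which $r_n$ is built is of the kind that governs the pointwise error of isotonic regression (Cator, 2011). An information that depends on the sample size was used for location models by Gupta *et al.* (2022). Iterative refinement of an index goes back to Hristache *et al.* (2001), and our variance estimator uses numerical derivatives as in Sherman (1993). The confidence region follows the sample splitting principle of Wasserman *et al.* (2020) and Takatsu and Kuchibhotla (2025). The lower bound uses a moment expansion for normal mixtures, as in Bandeira *et al.* (2020).

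Section 2 describes the methods and their properties. Section 3 gives the lower bound and examples, and Section 4 discusses limitations. The proofs are in Appendix A.

## 2. Estimation and inference method

### 2.1. Notation and weighted concordance

The data $O_i=(Y_i,X_i,A_i)$, $i=1,\ldots,n$, are independent copies of a response, a covariate vector and a binary treatment. The propensity score $\pi(x)=P(A=1\mid X=x)$ is known and lies in $(0,1)$. Under the usual assumptions of consistency and no unmeasured confounding, the expected benefit is
$$D(x)=E(Y\mid X=x,A=1)-E(Y\mid X=x,A=0).$$
For a fixed working baseline $\nu$, which may be zero, put
$$W=\frac{\{Y-\nu(X)\}\{A-\pi(X)\}}{\pi(X)\{1-\pi(X)\}},$$
so that $E(W\mid X)=D(X)$.

Write $X=(T,Z')'$, with $T$ scalar and $Z\in\mathbb R^d$. As is usual in rank estimation, we fix the coefficient of $T$ at 1. Let $U(\theta)=T+\theta'Z$ and $\Theta=\{\theta:\|\theta\|\le1/2\}$. The model is
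$$D(X)=Q(U),\qquad U=U(\theta_0),\qquad \theta_0\in\Theta,\qquad Q\text{ non-decreasing}.\tag{1}$$
The unit vector $\beta_0$ of Fan *et al.* (2017) is $(1,\theta_0')'$ divided by its norm.

For a set of $m$ subjects and symmetric weights $\omega_{ij}\ge0$, define
$$\hat C(\theta)=\frac1{m(m-1)}\sum_{i\ne j}\omega_{ij}(W_i-W_j)\,I\{U_i(\theta)>U_j(\theta)\}.\tag{2}$$
The CAL estimator $\hat\theta^{\rm CAL}$ maximizes (2) over $\Theta$, using all $n$ subjects and $\omega_{ij}=1$. Throughout, any measurable choice of maximizer may be used.

### 2.2. Resolution of the link and reweighted learning

For a non-decreasing function $F$, write $F[u;a]=F(u+a)-F(u-a)$, and define its *resolution* at $u$ by
$$h_m(u;F)=1\wedge\inf\{a>0:\ ma\,F[u;a]^2\ge1\}.\tag{3}$$
This is the smallest half-width over which $m$ observations can detect a rise in $F$. With $\mathcal I=[-1,1]$, put
$$r_n=r_n(Q)=\Big\{\int_{\mathcal I}h_n(u;Q)^{-3}\,du\Big\}^{-1/2},\qquad \underline h_n=\min_{u\in\mathcal I}h_n(u;Q).\tag{4}$$
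At a point where $Q$ is differentiable, $h_n(u;Q)^{-3}/n\to4Q'(u)^2$. Thus $r_n^{-2}$ plays the role of the Fisher information of the sample, but it is finite for every link.

*Proposition 1.* Let $Q$ be non-decreasing and right continuous.

(a) For every $n$, $\{Q(1)-Q(-1)\}\,r_n\le8n^{-1/2}$.

(b) Unless $Q$ is absolutely continuous on $(-1,1)$ with square integrable derivative, $r_n=o(n^{-1/2})$.

For a function $\phi$ on $\mathcal I$, define its extension $\bar\phi(u)=\phi(u^\circ)+|u-u^\circ|$, where $u^\circ$ is the point of $\mathcal I$ nearest to $u$. A *reweighting step* takes a pilot value $\tilde\theta\in\Theta$ and two disjoint sets of $m$ subjects. With $\tilde U_i=U_i(\tilde\theta)$, it proceeds as follows.

*Step 1.* On the first set, compute the isotonic regression $\hat Q$ of $W_i$ on $\tilde U_i$. Extend it to a right continuous step function that is constant beyond the extreme design points.

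*Step 2.* Put $\hat h(u)=\max\{h_m(u;\hat Q),1/m\}$ for $u\in\mathcal I$, and let $g$ be the extension of $\hat h$.

*Step 3.* On the second set, maximize (2) over $\Theta$ with
$$\omega_{ij}=\{g(\tilde U_i)+g(\tilde U_j)+|\tilde U_i-\tilde U_j|\}^{-3/2}.\tag{5}$$

These weights favour pairs of subjects who are close to each other and to a steep part of the link.

Let $n\ge24$, and divide the sample into three parts of size $n_0=\lfloor n/3\rfloor$. Put $m_j=\lfloor n_0/2^{j+1}\rfloor$, and let $j_0$ be the largest $j$ with $m_j\ge2$. Starting from the pilot 0, carry out one reweighting step for each of $j=j_0,j_0-1,\ldots,1$. Each step uses two new sets of $m_j$ subjects from part 1, with the preceding output as pilot. Call the last output $\hat\theta$. It involves no tuning parameter.

### 2.3. Rate of convergence and asymptotic normality

Parts 2 and 3 are used for inference. Apply steps 1 and 2 to part 2, with pilot $\hat\theta$, to obtain $\hat h$ and $g$. Choose $\lambda_n\ge1$, for example $\log\log n$, and set
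$$\hat r=\Big(\int_{\mathcal I}\hat h^{-3}\Big)^{-1/2},\qquad g_\lambda=g+\lambda_n\hat r,\qquad b=(\min g_\lambda)^{7/8}\,\hat r^{1/8}.$$
Compute $\hat C$ on part 3, with $m=n_0$, pilot $\hat\theta$ and $g_\lambda$ in place of $g$ in (5). Let $\check\theta$ maximize it over the ball $\|\theta-\hat\theta\|\le b$ in $\mathbb R^d$.

To estimate the variance, write $\hat C=m^{-1}\sum_i\hat C_i$, where
$$\hat C_i(\theta)=\frac1{2(m-1)}\sum_{j\ne i}\omega_{ij}(W_i-W_j)\,{\rm sgn}\{U_i(\theta)-U_j(\theta)\}.$$
With $e_1,\ldots,e_d$ the co-ordinate vectors and $v^{\otimes2}=vv'$, define
$$\hat\psi_{ik}=b^{-1}\{\hat C_i(\hat\theta+be_k)-\hat C_i(\hat\theta)\},$$
$$\hat V_{kl}=-b^{-2}\{\hat C(\hat\theta+be_k+be_l)-\hat C(\hat\theta+be_k)-\hat C(\hat\theta+be_l)+\hat C(\hat\theta)\},$$
$$\hat\Sigma=\frac4{m^2}\,\hat V^{-1}\Big(\sum_i\hat\psi_i^{\otimes2}\Big)\hat V^{-1}.$$
If either matrix in this product is singular, let $\hat\Sigma$ be the identity matrix $I_d$.

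The following conditions involve a constant $K$, which the estimators do not use.

*Condition 1.* $1/K\le\pi(X)\le1-1/K$ and $E\{|Y-\nu(X)|^8\mid X\}\le K$.

*Condition 2.* Model (1) holds with $Q$ right continuous, $|Q|\le K$ and $Q(\infty)-Q(-\infty)\le K\{Q(2)-Q(-2)\}$.

*Condition 3.* $|T|\le K$, $\|Z\|\le1$ and the eigenvalues of ${\rm var}(Z)$ are at least $1/K$. Given $Z$, the variable $T$ has a density that is at most $K$ everywhere and at least $1/K$ on $[-6,6]$.

*Condition 4.* The conditional densities of $T$ given $Z=z$ have a common modulus of continuity on $\mathbb R$, and ${\rm var}(W\mid X)\ge1/K$.

Condition 2 allows jumps, flat pieces, singular components and constant links. Condition 3 is a large support condition of the kind that is customary for rank estimators, and it allows $Z$ to be discrete. Condition 4 is needed only for normal limits.

The numerical constants fix the units. Suppose that $T$ has a positive conditional density that is jointly continuous in $(t,z)$, and that a bound on $\|\theta_0\|$ is known. We may retain the subjects with $Z$ in a large ball, rescale $Z$, and then rescale $T$ so that $\theta_0\in\Theta$ and $\mathcal I$ covers the index values of interest. We may then keep each subject with a probability that is a continuous, compactly supported function of $T$, equal to 1 on $[-6,6]$. Selection on covariates changes neither $D$ nor $\pi$, so unbounded designs, such as normal ones, can be handled in this way.

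*Theorem 1.* Under conditions 1–3, there is a constant $C$, depending only on $K$ and $d$, such that for all $n\ge24$ and $x\ge1$,
$$P(\|\hat\theta-\theta_0\|>x\,r_n)\le Cx^{-1/16}.$$

*Theorem 2.* Let the distribution of the data depend on $n$, subject to conditions 1–4 with $K$, $d$ and the modulus of continuity fixed. Suppose that
$$\lambda_nr_n\to0,\qquad \lambda_n+\underline h_n/r_n\to\infty.\tag{6}$$
Then, as $n\to\infty$:

(a) $\hat\Sigma^{-1/2}(\check\theta-\theta_0)\to N(0,I_d)$ in distribution;

(b) $\|\hat\Sigma\|^{1/2}=O_p\{r_n(1+\lambda_nr_n/\underline h_n)^{3/4}\}$.

The requirement $\underline h_n/r_n\to\infty$ is of Lindeberg type: no single interval of the length of the local resolution may carry a fixed share of the integral in (4). If it holds and $\lambda_n=O(\underline h_n/r_n)$, for example if $\lambda_n=1$, the standard error is $O_p(r_n)$. In all cases $r_n/\underline h_n$ is bounded, so the standard error is $O_p(\lambda_n^{3/4}r_n)$, and $\lambda_n$ may diverge as slowly as we wish. By proposition 1, the choice $\lambda_n=\log\log n$ satisfies (6) for every fixed link with $Q(1)>Q(-1)$.

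The same argument applies to the unweighted estimator. Let $f(u\mid z)$ be the conditional density of $U$ and $P_Z$ the law of $Z$. For a positive function $q$, put
$$\begin{aligned}V&=\int q(v)\,E\{(Z_1-Z_2)^{\otimes2}f(v\mid Z_1)f(v\mid Z_2)\}\,dQ(v),\\ \psi(O)&=q(U)\{W-Q(U)\}\int(Z-z)f(U\mid z)\,P_Z(dz),\qquad\Delta=E(\psi^{\otimes2}).\end{aligned}\tag{7}$$

*Theorem 3.* Let a fixed distribution satisfy conditions 1–4, with $Q$ non-constant and $\theta_0$ interior to $\Theta$. Then $n^{1/2}(\hat\theta^{\rm CAL}-\theta_0)\to N(0,4V^{-1}\Delta V^{-1})$ in distribution, where $V$ and $\Delta$ are given by (7) with $q\equiv1$ and are positive definite.

Under these conditions, therefore, the differentiability in condition 5 of Fan *et al.* (2017) is unnecessary, and $\hat\theta$ converges strictly faster than CAL whenever proposition 1(b) applies. When the variances are compared, their function $\varrho$ should be formed from $W$, as it is in their variance estimator. As printed, it is formed from $D(X)$. Under model (1) that version is maximal at $\beta_0$ for each $x$, so its gradient vanishes.

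### 2.4. A finite sample confidence region

We next give a region that needs neither (6) nor condition 4. Compute $\hat C$ on part 3 with the weights (5), using the pilot $\hat\theta$ and the function $g$ from part 2. Then $\hat C(\theta)=\sum_iw_i(\theta)W_i$, where
$$w_i(\theta)=\frac1{m(m-1)}\sum_{j\ne i}\omega_{ij}\,{\rm sgn}\{U_i(\theta)-U_j(\theta)\}.$$
For $\sigma>0$ and $0<\alpha<1$, let
$$\mathcal R=\{\theta\in\Theta:\ \hat C(\hat\theta)-\hat C(\theta)\le\sigma\alpha^{-1/2}\|w(\hat\theta)-w(\theta)\|\}.\tag{8}$$

*Theorem 4.* Let $n\ge24$.

(a) If model (1) holds and ${\rm var}(W\mid X)\le\sigma^2$, then $P(\theta_0\in\mathcal R)\ge1-\alpha$, whatever the link and the covariate distribution.

(b) Under conditions 1–3, for each $\epsilon>0$ there is an $M$, depending only on $K,d,\sigma,\alpha$ and $\epsilon$, such that
$$P\Big(\sup_{\theta\in\mathcal R}\|\theta-\theta_0\|>Mr_n\Big)\le\epsilon.$$

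Insisting on coverage for all monotone links thus costs only a constant factor in the size of the region.

## 3. Optimality and examples

### 3.1. A local minimax bound

Given $Q$, put $u_1=-1$ and, as long as $u_k<1$, let
$$\ell_k=h_n(u_k;Q)/8,\qquad u_{k+1}=u_k+\ell_k,\qquad B_k=(u_k,u_{k+1}].$$
Let $\mathcal N_n(Q)$ be the set of links obtained by translating the part of the measure $dQ$ on each $B_k$ to the right by some $\zeta_k\in[0,\ell_k]$. In this family every piece of the link is known exactly, apart from a shift that is smaller than the resolution.

*Theorem 5.* Fix $\theta_0\in\Theta$, a propensity score and a covariate distribution satisfying condition 3. Let $Q$ satisfy condition 2 and be Lipschitz, with constant $K\{Q(1)-Q(-1)\}$, on each of $(-\infty,-1]$ and $[1,\infty)$. Consider the laws
$$Y=A\,\tilde Q\{U(\theta)\}+e,\qquad\tilde Q\in\mathcal N_n(Q),\quad\theta\in\Theta,\quad\|\theta-\theta_0\|\le r_n(Q),$$
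where $e$ is standard normal and independent of $(X,A)$.

(a) Each $\tilde Q$ satisfies condition 2, and $r_n(\tilde Q)\le3r_n(Q)$.

(b) There is a $c>0$, depending only on $K$ and $d$, such that every estimator has error at least $c\,r_n(Q)$ with probability at least $1/4$ under one of these laws. The same holds for the diameter of every confidence region whose coverage is at least $3/4$ under all of them.

By part (a), theorems 1 and 4 give the order $r_n(Q)$ uniformly over this family, so the upper and lower bounds agree.

### 3.2. Examples

Table 1 gives some rates. The links are taken to be constant outside $[-2,2]$, and $\vartheta=\log2/\log3$.

**Table 1.** Orders of the rate and of the ratio in (6)

| *Link* | $r_n$ | $\underline h_n/r_n$ |
|---|---|---|
| Lipschitz, with $Q(1)>Q(-1)$ | $n^{-1/2}$ | $n^{1/6}$ |
| ${\rm sgn}(u)\lvert u\rvert^{1/2}$ | $(n\log n)^{-1/2}$ | $(\log n)^{1/2}$ |
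| ${\rm sgn}(u)\lvert u\rvert^{\gamma}$, $0<\gamma<1/2$ | $n^{-1/(1+2\gamma)}$ | $1$ |
| Cantor function | $n^{-(2+\vartheta)/(2+4\vartheta)}$ | $n^{\vartheta/(2+4\vartheta)}$ |
| Jumps of $1/k$ at $0,1/k,\ldots,(k-1)/k$, with $k\le n^{1/3}$ | $k^{3/2}/n$ | $k^{1/2}$ |

For a Lipschitz link, $h_n$ is at least of order $n^{-1/3}$, and proposition 1 gives the matching bound. For the cusps, $h_n(u)^{-3}\asymp n(|u|+\ell)^{2\gamma-2}$ with $\ell=n^{-1/(1+2\gamma)}$. The resulting rates are familiar from parametric models with singularities (Ibragimov and Has'minskii, 1981).

In the last two rows, $h_n(u)$ has the order of $\ell$ plus the distance from $u$ to the support of $dQ$, where $\ell=n^{-1/(1+2\vartheta)}$ and $\ell=k^2/n$ respectively. The $\eta$-neighbourhoods of these supports have measure of order $\eta^{1-\vartheta}$ and $\min(k\eta,1)$. Hence $r_n^{-2}\asymp\ell^{-2-\vartheta}$ and $r_n^{-2}\asymp k\ell^{-2}$.

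Weak heterogeneity is also covered. Multiplying $Q$ by $\epsilon_n\le1$ replaces $n$ by $n\epsilon_n^2$ in (3). For the links in Table 1, theorem 2 therefore applies, with a suitable $\lambda_n$, whenever $n\epsilon_n^2\to\infty$. Theorem 4 applies for every $\epsilon_n\le1$.

## 4. Discussion

For a single jump, theorem 4 attains the order $n^{-1}$, whereas theorem 2 loses a diverging factor. Some loss is unavoidable for a regular normal limit with non-random variance. Take $Q(u)=I(u\ge0)$, normal errors and $\theta_0$ interior to $\Theta$. The Kullback–Leibler divergence between the samples under $\theta_0+t/n$ and $\theta_0$ is at most $K\|t\|$. Suppose that $n$ times the error of an estimator had the same limit $N(0,\Sigma)$ under all these alternatives. Data processing and lower semicontinuity would then bound the divergence between $N(t,\Sigma)$ and $N(0,\Sigma)$ by $K\|t\|$ for all $t$, which is false. This argument does not exclude a Studentized limit with random scale.

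Our results require model (1), whereas theorem 1 of Fan *et al.* (2017) is also stated for the maximizer of the concordance function under a general contrast. We have not treated estimated propensity scores, growing dimension or the treatment threshold. The rate $r_n$ counts only the information in the window $\mathcal I$. Optimality is up to constants, and because of sample splitting the original estimator may have the smaller variance for smooth links. Finally, the theory concerns exact maximizers, and we have not studied numerical performance.

## Appendix A

The positive constants $c$ and $C$ depend only on $K$ and $d$ and may change from line to line. Put $\varepsilon=W-Q(U)$. Condition 1 gives $E(W^8\mid X)\le C$. We write $\mathbb P_m$ for the average over subjects, $\mathbb U_m$ for the average over ordered pairs, and $Pk(o)=E\{k(o,O_2)\}$ for a kernel $k$.

### A.1. Preliminary lemmas

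Fix $m\ge2$, and write $h=h_m(\cdot\,;Q)$ and $r=r_m(Q)$. By monotonicity,
$$ma\,Q[u;a]^2<1\ \text{ if }a<h(u),\qquad ma\,Q[u;a]^2\ge1\ \text{ if }a>h(u)\text{ and }h(u)<1.\tag{9}$$
Since $F[u';a+|u-u'|]\ge F[u;a]$, the functions $h,\bar h,\hat h$ and $g$ are 1-Lipschitz. Also $h\ge c/m$, and $h_n\le h_m\le(n/m)h_n$ for $n\ge m$.

If $\phi:\mathcal I\to(0,2]$ is 1-Lipschitz, integration over an interval of length $(\min\phi)/2$ adjoining a minimizer gives
$$\int_{\mathcal I}\phi^{-k}\ge c(\min\phi)^{1-k},\qquad k=3,4.\tag{10}$$
In particular, $h\ge cr$ on $\mathcal I$. Define
$$\Psi(s)=\Psi_m(s)=m^{1/2}\int(\bar h+s)^{-3/2}\,dQ,\qquad\rho=\rho_m=1\wedge\inf\{s>0:s^2\Psi(s)\ge1\}.$$
The function $\Psi$ is continuous and non-increasing, and $s^{3/2}\Psi(s)$ is non-decreasing.

*Lemma 1.*

(a) $c/m\le\rho\le Cr$, and $\rho_m\le(n/m)^4\rho_n$ for $n\ge m$.

(b) If $\rho<1$, then $(s/\rho)^{1/2}\le s^2\Psi(s)\le(s/\rho)^2$ for $s\ge\rho$, and $\int_{\mathcal I}(h+s)^{-3}\le C\Psi(s)$ for $0\le s\le1$.

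*Proof.* Let $s>0$ and $H=h+s$. Where $h(u)<1$, (9) gives $H(u)^{-3}\le m^{1/2}H(u)^{-5/2}Q[u;H(u)]$. If $u\in\mathcal I$ and $|v-u|\le H(u)$, then $\bar h(v)+s+|u-v|\le3H(u)$. By Fubini's theorem,
$$\int_{\mathcal I}(h+s)^{-3}\le2+Cm^{1/2}\iint\{\bar h(v)+s+|u-v|\}^{-5/2}\,du\,dQ(v)\le2+C\Psi(s).\tag{11}$$
This extends to $s=0$ by continuity. If $\rho<1$, then $\rho^2\Psi(\rho)=1$, and the two monotonicity properties give the first claim in (b). In particular $\Psi(s)\ge\Psi(1)\ge1$ for $s\le1$, so (11) gives the second.

The bound $s^2\Psi(s)\le2K(ms)^{1/2}$ gives $\rho\ge c/m$. For $r$ below a small constant, (11) and $h\ge cr$ give $r^2\Psi(r)\ge c$. Then $s^2\Psi(s)\ge c(s/r)^{1/2}$ for $s\ge r$, and so $\rho\le Cr$. For larger $r$ this inequality is trivial. Finally, $\Psi_m\ge(m/n)^2\Psi_n$, which together with (b) gives the last claim in (a). ∎

In lemmas 2, 3 and 5 we consider one reweighting step with a non-random pilot. We assume that $\rho<1$ and fix $\delta$ with
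$$\max(\|\tilde\theta-\theta_0\|,\rho)\le\delta\le1.$$
Then $|\tilde U-U|\le\delta$. The letter $\xi$ denotes a non-negative random variable, not always the same, with $E(\xi^8)\le C$.

*Lemma 2.* For each $|u|\le3$ and $0<a\le1$,
$$Q(u-a-\delta)-\xi(ma)^{-1/2}\le\hat Q(u)\le Q(u+a+\delta)+\xi(ma)^{-1/2}.$$

*Proof.* Condition on the covariates and order the subjects by $\tilde U_i$. The fitted value at position $k$ is $\min_{l\ge k}\max_{j\le k}\bar W_{j:l}=\max_{j\le k}\min_{l\ge k}\bar W_{j:l}$, where $\bar W_{j:l}$ is the average over positions $j$ to $l$ (Robertson *et al.*, 1988). Let $S_l$ be the partial sums of the errors $\varepsilon_i$ in any fixed order. The inequalities of Doob and of Marcinkiewicz and Zygmund, applied on dyadic blocks, give $E\max_{l\ge N}|S_l/l|^8\le CN^{-4}$. Taking $N=1$ shows that each fitted value has conditional eighth moment at most $C$.

If $[u,u+a]$ contains $N\ge1$ design points, in positions $k,\ldots,l$, then
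$$\hat Q(u)\le Q(u+a+\delta)+\max_{j\le k}\bar\varepsilon_{j:l}.$$
By Chernoff's bound, $N\ge ma/(2K)$ except with probability $e^{-cma}$. Therefore
$$E\{\hat Q(u)-Q(u+a+\delta)\}_+^8\le C(ma)^{-4}+Ce^{-cma}\le C(ma)^{-4}.$$
The lower bound is symmetric. ∎

Put $\hat\Psi(s)=m^{1/2}\int(g+s)^{-3/2}dQ$ and $\Phi_s(y)=\min(s,y)^2y^{-3}$. The function $\Phi_s(y)$ is decreasing in $y$ and non-decreasing in $s$.

*Lemma 3.* Let $u\in\mathcal I$.

(a) $E\{\hat h(u)^3\}\le C\{h(u)+\delta\}^3$, and $E\{\Psi(s)/\hat\Psi(s)\}\le C(1+\delta/s)^{3/2}$ for $s>0$.

(b) $E\{\hat h(u)^{-4}\}\le C(\delta/\rho)^{16}h(u)^{-4}$. The factor $(\delta/\rho)^{16}$ can be omitted if $h(u)>4\delta$.

(c) $E\int_{\mathcal I}\Phi_s(\hat h)\le Cs^2\Psi(s)$ for $\delta\le s\le1$.

*Proof.* (a) Let $\max[8\{h(u)+\delta\},1/m]\le\eta<1$. If $\hat h(u)>\eta$, then $\hat Q[u;\eta]<(m\eta)^{-1/2}$. On the other hand, lemma 2 with $a=\eta/2$ and (9) give
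$$\hat Q[u;\eta]\ge Q[u;2h(u)]-\xi(m\eta)^{-1/2}\ge\{2mh(u)\}^{-1/2}-\xi(m\eta)^{-1/2}.$$
Hence $P\{\hat h(u)>\eta\}\le C\{h(u)/\eta\}^4$. Integrating, and using $h\ge c/m$, proves the first claim. It follows that $E\{g(v)+s\}^{3/2}\le C(1+\delta/s)^{3/2}\{\bar h(v)+s\}^{3/2}$ for all $v$. The second claim now follows from the Cauchy–Schwarz inequality
$$\Psi(s)^2\le\hat\Psi(s)\,m^{1/2}\int(g+s)^{3/2}(\bar h+s)^{-3}\,dQ.$$

(b) Put $a=h(u)/4$ and $G=(ma)^{1/2}\hat Q[u;a]$. By definition, $\hat h(u)\ge a(1+G)^{-2}$. Lemma 2 gives $G\le(ma)^{1/2}Q[u;2a+\delta]+\xi$. If $h(u)>4\delta$, the first term is at most 1 by (9). Otherwise $\bar h\le7\delta$ within distance $3\delta$ of $u$, and the first term is at most
$$(m\delta)^{1/2}Q[u;3\delta]\le C\delta^2\Psi(\delta)\le C(\delta/\rho)^2.$$

(c) By (b) and lemma 1, the set where $h>4s$ contributes at most $Cs^2\int_{\mathcal I}(h+s)^{-3}\le Cs^2\Psi(s)$. Let $v_1,\ldots,v_L$ be a maximal $s$-separated subset of the rest of $\mathcal I$. Since $h\le5s$ within distance $s$ of each $v_l$, we have $L\le Cs^2\int_{\mathcal I}(h+s)^{-3}\le Cs^2\Psi(s)$. For $u\in\mathcal I$,
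$$\Phi_s\{\hat h(u)\}\le\frac1s+\int_0^s\eta^{-2}I\{\hat h(u)<\eta\}\,d\eta\le\frac1s+m^{1/2}\int_0^s\eta^{-3/2}\hat Q[u;\eta]\,d\eta.$$
The integral of $\hat Q[u;\eta]$ over $|u-v_l|\le s$ is at most $2\eta\,\hat Q[v_l;2s]$. This interval therefore contributes at most $2+4(ms)^{1/2}\hat Q[v_l;2s]$. By lemma 2, the expectation of that quantity is at most $C+4(ms)^{1/2}Q[v_l;4s]$. The intervals $[v_l-4s,v_l+4s]$ overlap at most nine times, and $\bar h\le8s$ on them. Hence $\sum_l(ms)^{1/2}Q[v_l;4s]\le Cs^2\Psi(s)$. ∎

Now let $\omega_{12}=\omega(X_1,X_2)$ be any fixed, bounded, symmetric and non-negative weight. Then $\hat C(\theta_0+t)-\hat C(\theta_0)=\mathbb U_mk_t$, where
$$k_t(O_1,O_2)=\tfrac12\omega_{12}(W_1-W_2)\big[{\rm sgn}\{U_1-U_2+t'(Z_1-Z_2)\}-{\rm sgn}(U_1-U_2)\big].$$
Put $S(t)=-E(k_t)$. Writing $Q(U_1)-Q(U_2)$ as an integral with respect to $dQ$ gives
$$S(t)=2\int E\big[\omega_{12}\,I\{U_2<v\le U_1,\ U_1-U_2<t'(Z_2-Z_1)\}\big]\,dQ(v).\tag{12}$$
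Given $Z_1$ and $Z_2$, the event in (12) is a triangle in the $(U_1,U_2)$-plane. Its area is $\{t'(Z_2-Z_1)\}_+^2/2$, and on it $|U_i-v|\le2\|t\|$.

Define
$$\Gamma(\tau)=\sup_{\|t\|\le\tau}\big\{|\mathbb U_mk_t+S(t)|+\|w(\theta_0+t)-w(\theta_0)\|\big\},$$
$$F_\tau=\omega_{12}(1+|W_1|+|W_2|)\,I(|U_1-U_2|\le2\tau).$$

We use three standard results.

(i) A VC-subgraph class with envelope $F$ has $L_1(\mu)$ covering numbers at radius $\epsilon\|F\|_{L_1(\mu)}$ that are bounded by a polynomial in $1/\epsilon$. The polynomial depends only on the VC index (van der Vaart and Wellner (1996), theorem 2.6.7).

(ii) For a class with envelope $G$, the expected supremum of $|\mathbb P_m-P|$ is at most a universal constant times $m^{-1/2}\|G\|_2$ times the uniform entropy integral (van der Vaart and Wellner (1996), theorem 2.14.1).

(iii) For a VC-subgraph class of symmetric kernels with envelope $F$, the expected supremum of the absolute degenerate term in Hoeffding's decomposition is at most $\|F\|_2/m$ times a constant depending only on the index (Nolan and Pollard (1987), theorem 6; Chen and Kato (2020), section 5).

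*Lemma 4.* The class $\{Pk_t:\|t\|\le\tau\}$ has uniform $L_2$ covering numbers at most $(C/\epsilon)^C$ relative to the envelope $PF_\tau$. Moreover,
$$E\{\Gamma(\tau)\}\le C(m^{-1/2}\|PF_\tau\|_2+m^{-1}\|F_\tau\|_2),$$
and the second term alone bounds the contribution of the degenerate part of $\mathbb U_mk_t$.

*Proof.* Each $k_t$ is a fixed function times the sign of a member of a $(d+1)$-dimensional linear space, plus a fixed function. The class is therefore VC-subgraph, with index depending only on $d$, and $F_\tau$ is an envelope. For a finitely supported measure $\mu$,
$$\int(Pk_t-Pk_{t'})^2\,d\mu\le2\iint|k_t-k_{t'}|(o_1,o_2)\,PF_\tau(o_1)\,\mu(do_1)P(do_2).$$
Under the measure on the right, $F_\tau$ has integral $\int(PF_\tau)^2d\mu$. Result (i) thus gives the covering bound, and (ii) and (iii) bound the first term of $\Gamma$. For the second term, use
$$|w_i(\theta_0+t)-w_i(\theta_0)|\le\frac2{m(m-1)}\sum_{j\ne i}F_\tau(O_i,O_j)$$
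and compute the second moment conditionally on $O_i$. ∎

We return to the weights (5). For every non-increasing $\phi\ge0$,
$$\int_{|u|\le K+1}\phi(g)\,du\le C\int_{\mathcal I}\phi(\hat h)\,du,\qquad\int\phi(g)\,dQ\le C\int_{[-3,3]}\phi(g)\,dQ.\tag{13}$$
For the first inequality, note that $g(1+y)\ge\hat h(1-y)$ for $0\le y\le2$, that the same holds at $-1$, and that $g\ge2$ outside $[-3,3]$. For the second, use also that $g\le2$ on $[-2,2]$, and apply condition 2.

Suppose that $\max(\|t\|,\delta)\le s\le1$. On the triangle in (12), $\omega_{12}\ge\{2g(v)+12s\}^{-3/2}$. If $|v|\le3$, both conditional densities are at least $1/K$ there. Since $E\{t'(Z_2-Z_1)\}_+^2={\rm var}(t'Z)$, condition 3 and (13) give
$$m^{1/2}S(t)\ge c\|t\|^2\hat\Psi(s).\tag{14}$$

*Lemma 5.* Let $\delta_*=\delta^{7/8}\rho^{1/8}$. For $x,y\ge1$,
$$P\{S(t)\le y\,\Gamma(\|t\|)\text{ for some }t\text{ with }x\delta_*<\|t\|\le1\}\le Cy^{1/2}x^{-1/8}.$$

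*Proof.* Take $\tau=2^{-k}>x\delta_*$, with $k\ge0$, and put $s=\max(\tau,\delta)$. Condition on the first set of subjects. Given $O_1$ and $Z_2$, the indicator in $F_\tau$ confines $\tilde U_2$ to an interval of length $4\tau$. Also $\omega_{12}\le\{g(\tilde U_1)+|\tilde U_1-\tilde U_2|\}^{-3/2}$. Integrating over $\tilde U_2$ gives
$$PF_\tau(O_1)\le C(1+|W_1|)\,\Phi_\tau\{g(\tilde U_1)\}^{1/2},\qquad\|F_\tau\|_2^2\le C\int_{|u|\le K+1}\frac{\Phi_\tau(g)}{\min(\tau,g)}\,du.$$
Here $\min(\tau,g)\ge c/m$. Lemma 4, (13), Jensen's inequality and lemma 3(c) now give, unconditionally,
$$m^{1/2}E\{\Gamma(\tau)\}\le C\{s^2\Psi(s)\}^{1/2}.$$

If $S(t)\le y\Gamma(\tau)$ for some $t$ with $\tau/2<\|t\|\le\tau$, then (14) implies that
$$1\le Cy\,\frac{m^{1/2}\Gamma(\tau)}{\tau^2\Psi(s)}\,\frac{\Psi(s)}{\hat\Psi(s)}.$$
Take square roots and apply the Markov and Cauchy–Schwarz inequalities. By lemmas 3(a) and 1(b), this event has probability at most
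$$Cy^{1/2}\big[(s/\tau)^2\{s^2\Psi(s)\}^{-1/2}\big]^{1/2}\le Cy^{1/2}\big\{(s/\tau)^2(\rho/s)^{1/4}\big\}^{1/2}.$$
The last expression in braces equals $(\delta_*/\tau)^2$ if $\tau\le\delta$, and $(\rho/\tau)^{1/4}$ otherwise. In both cases it is at most $(\delta_*/\tau)^{1/4}$. Summing over $k$ proves the lemma. ∎

### A.2. Proof of theorem 1

The output $\theta_0+t$ of a reweighting step satisfies $\mathbb U_mk_t\ge0$, and hence $S(t)\le\Gamma(\|t\|)$. Lemma 5 gives
$$E(\|t\|^{1/16})\le C(\delta^{7/8}\rho^{1/8})^{1/16},\qquad\delta=\max(\|\tilde\theta-\theta_0\|,\rho).$$
This bound is trivial when $\rho=1$.

Let $\theta_j$ be the output of stage $j$, with $\theta_{j_0+1}=0$, and put
$$a_j=E\{\max(1,\|\theta_j-\theta_0\|/\rho_{n_0})^{1/16}\}.$$
Lemma 1(a) gives $\rho_{m_j}\le2^{4(j+2)}\rho_{n_0}$. Conditioning on the earlier stages and applying Jensen's inequality yields $a_j\le C2^{j/4}a_{j+1}^{7/8}$. Also $a_{j_0+1}\le Cn_0\le C2^{j_0}$. Therefore
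$$\log a_1\le\sum_{j\ge1}(7/8)^{j-1}(C+j)+(7/8)^{j_0}(C+j_0)\le C.$$
By Markov's inequality,
$$P(\|\hat\theta-\theta_0\|>x\rho_{n_0})\le Cx^{-1/16}.\tag{15}$$
The theorem follows because $\rho_{n_0}\le Cr_{n_0}\le Cr_n$. ∎

### A.3. Proofs of theorems 2 and 3

We first treat non-random weights. For each $m$, let a distribution satisfying conditions 1–4, a weight $\omega$, a bounded positive function $q$, a centre $\tilde\theta$ and a radius $b$ be given. Put
$$\kappa_1=\int q\,dQ,\qquad\kappa_2=\Big(\int_{\mathcal I}q^2\Big)^{1/2},\qquad\tau_*=\frac{\kappa_2}{m^{1/2}\kappa_1}.$$
Define $\check\theta$ and $\hat\Sigma$ as in Section 2.3, with $\tilde\theta$ in place of $\hat\theta$. With the notation (7), let $\Sigma=4V^{-1}\Delta V^{-1}/m$.

*Lemma 6.* Suppose that, as $m\to\infty$:

(a) $\omega_{12}/q(v)\to1$, uniformly over $v,X_1,X_2$ with $|U_1-v|\le6b$ and $|U_2-v|\le6b$;

(b) $E\{q(U)^2\}\le C\kappa_2^2$ and $\kappa_1\le C\int_{[-3,3]}q\,dQ$;

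(c) $b\to0$, $mb\to\infty$ and $b\|q\|_\infty^2=o(\kappa_2^2)$;

(d) $\tau_*+\|\tilde\theta-\theta_0\|=o(b)$.

Then the eigenvalues of $\Sigma$ lie between $c\tau_*^2$ and $C\tau_*^2$, $\hat\Sigma-\Sigma=o_p(\tau_*^2)$, and $\Sigma^{-1/2}(\check\theta-\theta_0)\to N(0,I_d)$ in distribution.

*Proof.* By (b) and condition 3, the eigenvalues of $V$ have exact order $\kappa_1$. For $u\in\mathcal I$, the integral in the definition of $\psi$ equals $f_U(u)\{Z-E(Z\mid U=u)\}$, where the marginal density $f_U(u)$ is at least $1/K$. Conditions 3 and 4 and (b) therefore show that the eigenvalues of $\Delta$ have exact order $\kappa_2^2$. This proves the claim about $\Sigma$. Since $\kappa_1\le2K\|q\|_\infty$, (c) implies that
$$\|q\|_\infty^2=o(m\kappa_2^2),\qquad m\tau_*\to\infty.\tag{16}$$

*Rate.* In (12), use (a) and the uniform continuity of the densities to obtain
$$S(t)=\tfrac12t'Vt+o(\kappa_1\|t\|^2),\qquad\text{uniformly over }\|t\|\le3b.\tag{17}$$
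For $\tau\le3b$, (a) and (b) give $\|PF_\tau\|_2\le C\tau\kappa_2$ and $\|F_\tau\|_2\le C\tau^{1/2}\kappa_2$. By lemma 4 and (16),
$$E\{\Gamma(\tau)\}\le C\kappa_1\tau_*\tau,\qquad\tau_*\le\tau\le3b.\tag{18}$$
Let $\check t=\check\theta-\theta_0$. For large $m$, $\theta_0$ lies in the ball over which we maximize, so $\|\check t\|\le2b$ and $\mathbb U_mk_{\check t}\ge0$. By (17) and (18), $P(\tau/2<\|\check t\|\le\tau)\le C\tau_*/\tau$ for $\tau_*\le\tau\le2b$. Summing over $\tau=2b,b,b/2,\ldots$ gives $\check t=O_p(\tau_*)$.

*Linearization.* Given $O_1$ and $Z_2=z$, the expectation defining $Pk_t$ is the oriented integral of $\omega_{12}\{W_1-Q(u)\}f(u\mid z)$ from $U_1$ to $U_1+t'(Z_1-z)$. Write $W_1-Q(u)=\varepsilon_1+Q(U_1)-Q(u)$. For $\|t\|\le\tau\le3b$ we obtain
$$|Pk_t-t'\psi|\le R_\tau:=\tau q(U)\{o(1)|\varepsilon|+C\,Q[U;2\tau]\},$$
where the $o(1)$ is non-random and uniform. Since $\int Q[u;2\tau]\,du\le8K\tau$, (c) gives
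$$E\{q(U)^2Q[U;2\tau]^2\}\le C\tau\|q\|_\infty^2=o(\kappa_2^2).$$
Thus $\|R_\tau\|_2=o(\tau\kappa_2)$.

By lemma 4, the class $\{Pk_t-t'\psi:\|t\|\le\tau\}$ has polynomial covering numbers relative to $G=PF_\tau+\tau\|\psi\|$, and $\|G\|_2\le C\tau\kappa_2$. For $0<\epsilon<1$, the function $R_\tau+\epsilon G$ is also an envelope, with entropy integral at most $C\{\log(e/\epsilon)\}^{1/2}$. Apply result (ii), and let first $m\to\infty$ and then $\epsilon\to0$. This gives
$$\sup_{\|t\|\le\tau}|(\mathbb P_m-P)(Pk_t-t'\psi)|=o_p(m^{-1/2}\tau\kappa_2).$$
Take $\tau=M\tau_*$ with $M$ fixed. The degenerate term is $O_p(\tau_*^{1/2}\kappa_2/m)$, which is $o_p(\kappa_1\tau_*^2)$ by (16). Since $E(\psi)=0$, we have, uniformly over $\|t\|\le M\tau_*$,
$$\mathbb U_mk_t=2t'\mathbb P_m\psi-\tfrac12t'Vt+o_p(\kappa_1\tau_*^2).$$

The quadratic is maximal at $t^\circ=2V^{-1}\mathbb P_m\psi=O_p(\tau_*)$, and $\theta_0+t^\circ$ lies in the ball with probability tending to 1. Comparing the criterion at $\check t$ and $t^\circ$ gives $\check t-t^\circ=o_p(\tau_*)$. Moreover,
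$$E\|\psi\|^4\le C\|q\|_\infty^2\kappa_2^2=o(m\kappa_2^4).\tag{19}$$
Lyapunov's theorem now gives the normal limit.

*Variance estimation.* For large $m$, all arguments in the difference quotients lie within $3b$ of $\theta_0$. By (17), (18) and (d),
$$\hat V-V=o(\kappa_1)+O_p(\kappa_1\tau_*/b)=o_p(\kappa_1).$$
Given $O_i$, the mean of $\hat\psi_{ik}$ differs from the $k$th component of $\psi(O_i)$ by at most $2R_{3b}(O_i)/b$. Its conditional variance has expectation at most $C\|F_{3b}\|_2^2/(mb^2)\le C\kappa_2^2/(mb)$. Hence $E\|\hat\psi_i-\psi(O_i)\|^2=o(\kappa_2^2)$. By (19), $\mathbb P_m\psi^{\otimes2}=\Delta+o_p(\kappa_2^2)$, so the same holds for $m^{-1}\sum_i\hat\psi_i^{\otimes2}$. It follows that $\hat\Sigma-\Sigma=o_p(\tau_*^2)$. ∎

*Proof of theorem 2.* Take $m=n_0$, and write $\underline h=\min_{\mathcal I}h$, $s=\lambda_nr$ and $\underline g=\min g_\lambda$. Then $r\asymp r_n$, $\underline h\asymp\underline h_n$ and $s\to0$.

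By (15), the event $\|\hat\theta-\theta_0\|\le M\rho$ has probability close to 1 when $M$ is large. On this event, condition on part 1 and apply lemma 3 with $\delta=M\rho\le CM\min(\underline h,s)$. We obtain
$$\int_{\mathcal I}\hat h^{-3}=O_p(r^{-2}),\qquad\int_{\mathcal I}\hat h^3h^{-6}=O_p(r^{-2}),\qquad\int_{\mathcal I}\hat h^{-4}=O_p(r^{-2}/\underline h),\tag{20}$$
$$\Psi(s)/\hat\Psi(s)=O_p(1),\qquad\int_{\mathcal I}(\hat h+s)^{-3}=O_p\Big\{\int_{\mathcal I}(h+s)^{-3}\Big\}=O_p\{\Psi(s)\}.\tag{21}$$
The Cauchy–Schwarz inequality gives $r^{-4}\le\hat r^{-2}\int_{\mathcal I}\hat h^3h^{-6}$. Hence both $\hat r/r$ and $r/\hat r$ are $O_p(1)$. By (10) and (20), $r/\min\hat h=O_p\{(r/\underline h)^{1/3}\}$.

Condition (6) now implies that $\underline g/r\to\infty$ in probability and that $\underline g\le1+o_p(1)$. Consequently $b/\underline g$, $r/b$, $b$ and $1/(mb)$ all tend to 0 in probability.

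Take $q=(2g_\lambda)^{-3/2}$. Hypothesis (a) of lemma 6 holds in probability because $g_\lambda$ is 1-Lipschitz and $b+\|\hat\theta-\theta_0\|=o_p(\underline g)$. Hypothesis (b) follows from (13). Hypothesis (c) holds because (10) gives $\kappa_2^2\ge c\,\underline g\|q\|_\infty^2$ when $\underline g\le2$.

By (21), $\tau_*^2=O_p\{1/\Psi(s)\}$. Since $\bar h\ge\underline h$, lemma 1(b) gives
$$\Psi(s)\ge(1+s/\underline h)^{-3/2}\Psi(0)\ge c(1+s/\underline h)^{-3/2}r^{-2}.$$
Therefore
$$\tau_*=O_p\{r(1+\lambda_nr/\underline h)^{3/4}\}.\tag{22}$$
In particular, $\tau_*=O_p(\lambda_n^{3/4}r)=O_p(\underline g^{3/4}r^{1/4})=o_p(b)$, which gives hypothesis (d).

Every subsequence thus has a further subsequence along which the hypotheses hold almost surely. Apply lemma 6 conditionally on parts 1 and 2, and use bounded convergence. This proves part (a) of the theorem, and (22) gives part (b). ∎

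*Proof of theorem 3.* Take $m=n$ and $\omega\equiv q\equiv1$. By (12), $S(t)\ge c\{Q(2)-Q(-2)\}\|t\|^2$ for $\|t\|\le1$, and the factor in braces is positive by condition 2. Lemma 4 gives $\Gamma(1)=O_p(n^{-1/2})$, so $\hat\theta^{\rm CAL}-\theta_0=O_p(n^{-1/4})$. With probability tending to 1, $\hat\theta^{\rm CAL}$ therefore maximizes $\hat C$ over the ball of radius $b=n^{-1/8}$ about $\tilde\theta=\theta_0$. The hypotheses of lemma 6 hold, with $\tau_*\asymp n^{-1/2}$, and the theorem follows. ∎

### A.4. Proof of theorem 4

(a) Condition on parts 1 and 2 and on the covariates in part 3, and write $D_i=D(X_i)$. Model (1) gives $(D_i-D_j)\,{\rm sgn}(U_i-U_j)=|D_i-D_j|$, also when there are ties. The conditional mean of $\hat C(\hat\theta)-\hat C(\theta_0)$ is therefore
$$\frac1{m(m-1)}\sum_{i<j}\omega_{ij}\big[(D_i-D_j)\,{\rm sgn}\{U_i(\hat\theta)-U_j(\hat\theta)\}-|D_i-D_j|\big]\le0.$$
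Its conditional variance is at most $\sigma^2\|w(\hat\theta)-w(\theta_0)\|^2$. Chebyshev's inequality proves the claim.

(b) Take $m=n_0$ and $\hat t=\hat\theta-\theta_0$. By (15), choose $M_1\ge1$ such that $\|\hat t\|\le\delta:=M_1\rho$ with probability at least $1-\epsilon/3$. If $\delta\ge1$, the claim follows from $\rho\le Cr_n$, because $\Theta$ has diameter 1. Otherwise condition on part 1, within this event.

By lemma 3(b), (10) and $r\ge c\rho$, there is an $\eta>0$, depending only on $K,d$ and $\epsilon$, such that $\min g\ge\eta\delta$ with probability at least $1-\epsilon/3$. Suppose that this holds. On the triangle in (12) with $t=\hat t$,
$$g(v)+\delta\le g(\tilde U_1)+4\delta\le(1+4/\eta)\,g(\tilde U_1).$$
Hence $m^{1/2}S(\hat t)\le C(1+4/\eta)^{3/2}\delta^2\hat\Psi(\delta)$. For $x\ge1$ and $x\delta<\|t\|\le1$, (14) and the monotonicity of $s^{3/2}\hat\Psi(s)$ give $m^{1/2}S(t)\ge cx^{1/2}\delta^2\hat\Psi(\delta)$. Thus $S(\hat t)\le S(t)/2$ once $x$ is sufficiently large.

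If in addition $\theta_0+t\in\mathcal R$, then (8) gives
$$S(t)/2\le S(t)-S(\hat t)\le2(1+\sigma\alpha^{-1/2})\,\Gamma(\|t\|).$$
Since $\delta_*\le\delta$, lemma 5 shows that, for large $x$, such a $t$ exists with probability at most $\epsilon/3$. Finally, $x\delta\le CxM_1r_n$. ∎

### A.5. Proofs of proposition 1 and theorem 5

In this section $h=h_n(\cdot\,;Q)$.

*Proof of proposition 1.* For $v\in\mathcal I$, the set of $u\in\mathcal I$ with $|u-v|<h(v)/3$ has length at least $h(v)/3$. On it, $|u-v|<h(u)/2$ and $h(u)\le4h(v)/3$. For a Borel set $B\subset\mathcal I$, let $B^+$ be the union of these sets over $v\in B$. Fubini's theorem and (9) give
$$\int_BdQ\le4\int_{B^+}\frac{Q[u;h(u)/2]}{h(u)}\,du\le4\sqrt2\int_{B^+}n^{-1/2}h^{-3/2}\,du.\tag{23}$$
Taking $B=\mathcal I$ and applying the Cauchy–Schwarz inequality proves (a).

If $r_n$ is not $o(n^{-1/2})$, a subsequence of the functions $n^{-1/2}h_n^{-3/2}$ is bounded in $L_2(\mathcal I)$ and converges weakly to some $\phi$. Apply (23) to the set of $v$ in a compact interval $[a_1,a_2]\subset(-1,1)$ with $h_n(v)\le\epsilon$. On the support of $dQ$, $h_n$ decreases to 0. Letting $n\to\infty$ and then $\epsilon\to0$ therefore gives $\int_{[a_1,a_2]}dQ\le4\sqrt2\int_{a_1}^{a_2}\phi$. This proves (b). ∎

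*Proof of theorem 5.* (a) Each $\tilde Q$ is non-decreasing and agrees with $Q$ outside $(-1,2)$, so condition 2 is preserved. Mass at $v\in B_k$ moves by at most $\ell_k\le h(v)/7$. If $a>h(u)$, then $h\le2a$ within distance $a$ of $u$, and hence $\tilde Q[u;2a]\ge Q[u;a]$. It follows that $h_n(u;\tilde Q)\le2h(u)$ and $r_n(\tilde Q)\le8^{1/2}r_n(Q)$.

(b) By the Lipschitz property of $h$, with (10) for the last block, $\sum_k\ell_k^{-2}\le Cr_n^{-2}$. Let $\tau=\epsilon r_n$, with $\epsilon\le1$ so small that $\tau\le\min_k\ell_k$. Choose $\theta_1=\theta_0+t\in\Theta$ with $\|t\|=\tau$. Let the $\zeta_k$ be independent and uniform on $[0,\ell_k]$, and let $P_0$ and $P_1$ be the resulting mixture laws of the sample under $\theta_0$ and $\theta_1$. We bound the Kullback–Leibler divergence between them.

Write $Q_k(u)=\int_{B_k\cap(-\infty,u]}dQ$ and $Q_*=Q-\sum_kQ_k$. Then
$$\tilde Q(u)=Q_*(u)+\sum_kQ_k(u-\zeta_k),$$
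and $Q_*$ is Lipschitz with constant $L=K\{Q(1)-Q(-1)\}$.

Let $B_k^*=[u_k-\ell_k,u_k+3\ell_k]$. If $U_i=U_i(\theta_0)$ lies outside $B_k^*$, then $Q_k\{U_i(\theta_j)-\zeta_k\}$ depends on neither $j\in\{0,1\}$ nor $\zeta_k$. If $u\in B_k^*$, then $h(u)/11\le\ell_k\le h(u)/5$ and $B_k\subset[u-3h(u)/5,u+2h(u)/5]$. Each $u$ therefore lies in at most 11 of the sets $B_k^*$.

Consider the experiment that reveals $(X_i,A_i)$ together with
$$A_iQ_*\{U_i(\theta)\}+e_{i*}\qquad\text{and}\qquad A_iQ_k\{U_i(\theta)-\zeta_k\}+e_{ik}\quad\text{for each }k\text{ with }U_i\in B_k^*,$$
where the errors are independent $N(0,1/12)$. We can generate $Y_i$ by summing these observations and adding a known constant and independent normal noise. It thus suffices to bound the divergence in this experiment. Given all the $(X_i,A_i)$, its blocks are independent. The block for $Q_*$ contributes at most $6nL^2\tau^2$, which is at most $C\epsilon^2$ by proposition 1(a).

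Now fix $k$. Write $\ell=\ell_k$ and $H=12^{1/2}\int_{B_k}dQ$, so that $H\le C$ and, by (9), $n\ell H^2\le12$. Let $N$ be the number of subjects with $U_i\in B_k^*$. After scaling, the block has law $N(\mu_{j,\zeta},I_N)$ given $\zeta=\zeta_k$, with all entries of $\mu_{j,\zeta}$ in $[0,H]$. Because $Q_k$ is monotone and $\zeta$ is uniform, each entry of $\mu_{1,\zeta}-\mu_{0,\zeta}$ has mean absolute value at most $H\tau/\ell$.

Put $\bar\mu=E_\zeta(\mu_{0,\zeta})$ and $v_j=\mu_{j,\zeta}-\bar\mu$, whose entries are at most $H$ in absolute value. Let $p_j$ be the density of the mixture under $\theta_j$ with respect to $N(\bar\mu,I_N)$. Jensen's inequality gives $p_0\ge e^{-NH^2/2}$. Under this reference law, $\int p_jp_l=E\exp(v_j'\tilde v_l)$, where $\tilde v_l$ is formed from an independent copy of $\zeta$. Expanding the exponential gives
$$\int(p_1-p_0)^2=\sum_{a\ge1}\frac{\|E(v_1^{\otimes a})-E(v_0^{\otimes a})\|^2}{a!},$$
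where the norm is the Euclidean norm of the tensor. By telescoping the products, each of the $N^a$ entries of the $a$th difference is at most $aH^a\tau/\ell$ in absolute value. Since $a^2\le4^a$, the divergence of the block is at most
$$\int\frac{(p_1-p_0)^2}{p_0}\le(\tau/\ell)^2e^{5NH^2}.$$
The count $N$ is binomial with success probability at most $4K\ell$. Hence
$$E(e^{5NH^2})\le\exp\{4Kn\ell(e^{5H^2}-1)\}\le C.$$

Summing over the blocks bounds the total divergence by $C\epsilon^2+C\tau^2\sum_k\ell_k^{-2}\le C\epsilon^2$. For small $\epsilon$, Pinsker's inequality shows that $P_0$ and $P_1$ are within $1/4$ in total variation. Any estimator therefore has error at least $\tau/2$ with probability at least $3/8$ under one of the two mixtures. A region with coverage at least $3/4$ contains both $\theta_0$ and $\theta_1$ with $P_0$-probability at least $1/4$. In each case the bound holds for some component of the mixture, which proves (b). ∎

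## References

Balabdaoui, F., Durot, C. and Jankowski, H. (2019a) Least squares estimation in the monotone single index model. *Bernoulli*, **25**, 3276–3310.

Balabdaoui, F., Groeneboom, P. and Hendrickx, K. (2019b) Score estimation in the monotone single-index model. *Scand. J. Statist.*, **46**, 517–544.

Bandeira, A. S., Niles-Weed, J. and Rigollet, P. (2020) Optimal rates of estimation for multi-reference alignment. *Math. Statist. Learn.*, **2**, 25–75.

Cator, E. (2011) Adaptivity and optimality of the monotone least-squares estimator. *Bernoulli*, **17**, 714–735.

Cavanagh, C. and Sherman, R. P. (1998) Rank estimators for monotonic index models. *J. Econmetr.*, **84**, 351–381.

Chen, X. and Kato, K. (2020) Jackknife multiplier bootstrap: finite sample approximations to the $U$-process supremum with applications. *Probab. Theory Reltd Flds*, **176**, 1097–1163.

Fan, C., Lu, W., Song, R. and Zhou, Y. (2017) Concordance-assisted learning for estimating optimal individualized treatment regimes. *J. R. Statist. Soc.* B, **79**, 1565–1582.

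Fan, Y., Han, F., Li, W. and Zhou, X.-H. (2020) On rank estimators in increasing dimensions. *J. Econmetr.*, **214**, 379–412.

Gupta, S., Lee, J. C. H., Price, E. and Valiant, P. (2022) Finite-sample maximum likelihood estimation of location. *Adv. Neurl Inform. Process. Syst.*, **35**.

Han, A. K. (1987) Non-parametric analysis of a generalized regression model: the maximum rank correlation estimator. *J. Econmetr.*, **35**, 303–316.

Hristache, M., Juditsky, A. and Spokoiny, V. (2001) Direct estimation of the index coefficient in a single-index model. *Ann. Statist.*, **29**, 595–623.

Ibragimov, I. A. and Has'minskii, R. Z. (1981) *Statistical Estimation: Asymptotic Theory*. New York: Springer.

Lee, S., Liao, Y., Seo, M. H. and Shin, Y. (2021) Factor-driven two-regime regression. *Ann. Statist.*, **49**, 1656–1678.

Liang, M. and Yu, M. (2022) A semiparametric approach to model effect modification. *J. Am. Statist. Ass.*, **117**, 752–764.

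Liang, S., Lu, W., Song, R. and Wang, L. (2018) Sparse concordance-assisted learning for optimal treatment decision. *J. Mach. Learn. Res.*, **18**, no. 202, 1–26.

Nolan, D. and Pollard, D. (1987) $U$-processes: rates of convergence. *Ann. Statist.*, **15**, 780–799.

Peng, M., Zhou, Y. and Lu, W. (2026) Semi-supervised concordance learning for optimal individual treatment regimes. *Preprint arXiv:2608.13945*.

Robertson, T., Wright, F. T. and Dykstra, R. L. (1988) *Order Restricted Statistical Inference*. Chichester: Wiley.

Seo, M. H. and Linton, O. (2007) A smoothed least squares estimator for threshold regression models. *J. Econmetr.*, **141**, 704–735.

Sherman, R. P. (1993) The limiting distribution of the maximum rank correlation estimator. *Econometrica*, **61**, 123–137.

Subbotin, V. (2008) Essays on the econometric theory of rank regressions. *PhD Thesis*. Northwestern University, Evanston.

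Takatsu, K. and Kuchibhotla, A. K. (2025) Bridging root-$n$ and non-standard asymptotics: adaptive inference in M-estimation. *Preprint arXiv:2501.07772*.

van der Vaart, A. W. and Wellner, J. A. (1996) *Weak Convergence and Empirical Processes*. New York: Springer.

Wasserman, L., Ramdas, A. and Balakrishnan, S. (2020) Universal inference. *Proc. Natn. Acad. Sci. USA*, **117**, 16880–16890.
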